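# Improving Directions and a Complexity Dichotomy for Integer Bilevel Interdiction

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-opt hierarchy relaxes an integer bilevel problem by requiring only that the follower have no improving direction of 1-norm at most $k$. We show that, for interdiction problems, this hierarchy marks the boundary of tractability. Fix any class of integer matrices, and let the follower's matrix arise from a member of the class by repeating or omitting columns. The leader blocks follower variables, subject to a fixed number of constraints. The leader's constraint coefficients and the variable bounds are encoded in unary, while both linear objectives are arbitrary.

We prove that five properties of the class are equivalent: the hierarchy is exact at a constant level; the Graver bases have bounded 1-norm; the convex hulls of the bilevel feasible regions have linear extended formulations of polynomial size; they have semidefinite ones; and polynomially many improving directions and solutions certify optimality. These properties imply polynomial-time solvability and, under the Exponential Time Hypothesis, are implied by it. The algorithm also solves general integer bilevel problems of bounded dual treedepth in polynomial time, given bounded constraint coefficients and unary variable bounds.

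## 1 Introduction

In a bilevel optimization problem, a *leader* commits to a decision and a *follower* answers with an optimal solution of a problem that depends on it. With linear constraints and integer variables, the decision version is $\Sigma_2^P$-complete (Jeroslow, 1985; Sugishita and Carvalho, 2026). Exact methods therefore drop the follower's optimality condition and restore it gradually.

One way to restore it uses *improving directions*, which are moves that lower the follower's cost. Shi et al. (2023) forbid moves of length at most $k$ and obtain the *$k$-opt hierarchy* of relaxations. Battista and Ralphs (2025) extend this hierarchy beyond binary followers and relate it to the intersection cuts of Fischetti et al. (2017, 2018). Their branch-and-cut algorithm never evaluates the follower's value function, and it performs best when it searches mainly for short directions. They propose the connection with test sets as a subject for further study.

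This raises a basic question. Are short directions one convenient device among many, or are they the reason a bilevel problem is easy? Neither implication is evident. An exact $k$-opt relaxation is still NP-hard in general. Conversely, a follower with long directions may have other useful structure, such as total unimodularity. We show that, in the interdiction model defined below, short directions suffice for tractability and no other structure of the follower's matrix can replace them.

### 1.1 Definitions and Notation

An *integer bilevel linear problem* has the form

$$\min\{cx+d^1y \mid x\in X,\ A^1x+G^1y\ge b^1,\ y\in\operatorname{argmin}\{d^2\bar y\mid \bar y\in Y(x)\}\},\tag{IBLP}$$

where $X=\{x\in\mathbb Z^{n_1}\mid 0\le x\le \bar u\}$ and

$$Y(x)=\{y\in\mathbb Z^{n_2}\mid 0\le y\le u,\ A^2x+G^2y\ge b^2\}.$$

The matrices and bounds are integral, the other data are rational, and any row may be an equation. This is the optimistic formulation. An instance is *zero-sum* if $d^1=-d^2$.

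We write $\mathcal F$ for the feasible region, and $\mathcal S$ for the larger set in which $y$ need only belong to $Y(x)$. The binary encoding length of the instance is $L$.

To classify followers we must restrict the leader, whose own problem could otherwise be an arbitrary integer program. Fix an integer $q\ge1$; all implied constants may depend on it. A *replication* of a matrix $G$ is obtained by repeating or omitting columns of $G$.

**Definition 1.** Let $\mathcal G$ be any class of integer matrices. Then $\mathrm{INT}(\mathcal G)$ consists of the instances of (IBLP) with $X=\{0,1\}^n$, at most $q$ leader rows, and

$$Y(x)=\{y\in\mathbb Z^n\mid \hat Gy=b-Ax,\ \ 0\le y_j\le u_j(1-x_j)\text{ for all } j\},$$

where $\hat G$ is a replication of some $G\in\mathcal G$ and $\operatorname{rank}A\le q$. The *size* $\sigma$ of an instance is the maximum of $2$, $n$, and the absolute values of the entries of $u$, $A$, $A^1$ and $G^1$.

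Thus $\mathcal G$ prescribes the follower's types of activity, and an instance may offer each type several times at different costs. The leader can block activities and consume shared resources, and its constraints may involve $y$. *Polynomial time* means polynomial in $\sigma+L$. In particular, $c$, $d^1$ and $d^2$ are unrestricted.

The bounds $u$ have to be counted in $\sigma$. With the single constraint $\sum_j y_j=b$ and $d^1=d^2=0$, minimizing $\sum_j u_j(1-x_j)$ already solves Subset Sum.

### 1.2 Improving Directions

**Definition 2.** An integer vector $w$ is an *improving feasible direction* (IFD) for $(x,y)\in\mathcal S$ if $d^2w<0$ and $y+w\in Y(x)$. In that case $y+w$ is an *improving solution*. The set $\mathcal F(k)$ consists of the points of $\mathcal S$ that have no IFD with $\|w\|_1\le k$.

The sets $\mathcal S=\mathcal F(0)\supseteq\mathcal F(1)\supseteq\dots\supseteq\mathcal F$ form the $k$-opt hierarchy. It is *exact at level $k$* if $\mathcal F(k)=\mathcal F$.

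### 1.3 Certificates and Formulations

Besides running time, we consider two measures of difficulty that admit unconditional lower bounds. The first counts the information needed from the follower.

**Definition 3.** A *certificate* is a collection of directions and follower solutions that contains an IFD or an improving solution for every point of $\mathcal S$ whose objective value is below the optimum.

An intersection cut built from a direction or a solution removes a point of $\mathcal S$ only if that direction or solution improves the point. Consider a branch-and-cut algorithm that uses follower optimality only through such cuts. It must have generated a certificate by the time it terminates, whatever branching rules and single-level cuts it employs.

**Example 1.** Solutions alone can be exponentially weaker than directions. Let the follower minimize $y_0$ over binary $y_0,\dots,y_{2t}$ with $\sum_j y_j=t$. The leader minimizes $-y_0$ and may block at most $t$ variables, but not $y_0$. The optimum is $0$, and the $2t$ directions $e_j-e_0$ form a certificate.

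Now let $x$ leave only $y_0$ and a $t$-subset $T$ of the other variables unblocked, and let $y_0=1$. The only improving solution is the indicator vector of $T$. Hence a certificate consisting of solutions has at least $\binom{2t}{t}$ members.

The second measure concerns $\operatorname{conv}(\mathcal F)$. A *linear extended formulation* of size $r$ expresses a polytope as a linear image of a polyhedron with $r$ inequalities. A *semidefinite extended formulation* of size $r$ expresses it as a linear image of an affine slice of the cone of positive semidefinite $r\times r$ matrices. A linear formulation of size $r$ yields a semidefinite one of size $O(r)$.

### 1.4 Contribution

Our main result, Theorem 5, classifies $\mathrm{INT}(\mathcal G)$ for every class $\mathcal G$.

- If the hierarchy is exact at a constant level, there are certificates and linear extended formulations of polynomial size, and there is a polynomial-time algorithm.
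- Otherwise, there are neither certificates nor semidefinite extended formulations of polynomial size. Under the Exponential Time Hypothesis (ETH), there is no polynomial-time algorithm either. This holds already for binary zero-sum instances with one budget constraint.

The algorithm extends beyond interdiction to block-structured instances of (IBLP), with unary bounds and bounded follower coefficients (Corollary 1). For totally unimodular followers we obtain an exponent polynomial in the level. We also prove a second dichotomy for zero-sum problems with a continuous follower that is always feasible (Theorem 6).

Polynomial algorithms for (IBLP) were known when the total number of variables is fixed (Köppe et al., 2010; Sugishita and Carvalho, 2026). The latter authors also use test sets, in order to bound the encoding size of solutions. Pseudopolynomial algorithms exist for bilevel knapsack problems in which the leader only changes the follower's capacity, whereas knapsack interdiction is strongly NP-hard (Caprara et al., 2014).

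Lozano et al. (2024) and Vásquez et al. (2026) encode the follower's value function in a network. In our setting that function can take exponentially many values, so our network records partial improving directions instead. The structural input comes from single-level integer programming, namely from Koutecký et al. (2018) and Briański et al. (2022).

### 1.5 Outline

Section 2 relates the hierarchy to Graver bases. Section 3 constructs the algorithm and the formulations. Section 4 proves the lower bounds and the dichotomy. Section 5 treats followers that have a linear programming dual.

## 2 The $k$-opt Hierarchy and Test Sets

Write $g\sqsubseteq w$ if $g_jw_j\ge0$ and $|g_j|\le|w_j|$ for all $j$. The *Graver elements* of $G$ are the $\sqsubseteq$-minimal nonzero integer vectors in its kernel. A *circuit* is a minimal linearly dependent set of columns. We use two standard facts (Graver, 1975).

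- Every integer kernel vector $w$ is a sum of Graver elements $g\sqsubseteq w$.
- The primitive integer kernel vector supported on a circuit is a Graver element.

Let $\kappa(G)$ be the maximum of $2$ and the 1-norms of the Graver elements of $G$.

**Proposition 1.** *Every replication $\hat G$ of $G$ satisfies $\kappa(\hat G)\le\kappa(G)$. For every instance of $\mathrm{INT}(\{G\})$, the hierarchy is exact at level $\kappa(G)$.*

*Proof.* Let $w$ be a Graver element of $\hat G$. If $w_i>0>w_j$ for two copies $i,j$ of one column, minimality gives $w=e_i-e_j$.

Otherwise, summing $w$ over the copies of each column gives a nonzero kernel vector $\bar w$ of $G$. Take a Graver element $g\sqsubseteq\bar w$. Distributing its entries among the copies gives a kernel vector $w'\sqsubseteq w$ of $\hat G$ with $\|w'\|_1=\|g\|_1$. Minimality gives $w'=w$, which proves the first claim.

Now let $y,y'\in Y(x)$ with $d^2y'<d^2y$. Write $y'-y$ as a sum of Graver elements $g\sqsubseteq y'-y$ of $\hat G$. One of them has $d^2g<0$. Since $y+g$ lies coordinatewise between $y$ and $y'$, this $g$ is an IFD. ∎

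**Example 2.** For the knapsack row $G=(1\ \ M)$, with $M$ a positive integer, the Graver elements are $\pm(M,-1)$. Hence $\kappa(G)=M+1$. For the node–arc incidence matrix of a network that contains a cycle, $\kappa(G)$ is the length of a longest cycle of the underlying loopless undirected multigraph.

## 3 Formulations from Short Directions

Short directions help in two ways. They force the follower's matrix to have narrow separations, and they limit the information that must cross each separation. We begin with the second effect.

### 3.1 A Network for $\mathcal F(k)$

Consider any instance of (IBLP), with zero rows checked and removed. List all its variables as $z_1,\dots,z_T$. A row is *closed at $t$* if it involves only $z_1,\dots,z_t$. It is *open at $t$* if it involves one of these variables and also a later one. The *width* of the ordering is the largest number of rows open at any $t$.

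Dynamic programming over the activities of open rows is classical for single-level problems (see Cunningham and Geelen, 2007). So is the passage from a dynamic program to a formulation (Martin et al., 1990). To enforce follower optimality, we add to the state a table of the cheapest unfinished moves. Each entry is the cost of a short vector, so it takes few values even when $d^2$ is large.

**Theorem 1.** *Let $k,\omega,\Delta\ge1$ and $U\ge2$ be integers. Suppose an ordering of width at most $\omega$ is given and the entries of $G^2$ have absolute value at most $\Delta$. Suppose also that $U$ bounds $T$, the variable bounds, and the absolute values of all constraint coefficients.*

*Then $\operatorname{conv}(\mathcal F(k))$ is a linear image of the unit flow polytope of an acyclic network with*

$$U^{O(k^2(2k\Delta+1)^\omega)}$$

*arcs. The network can be constructed in time polynomial in this bound and $L$.*

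*Proof.* Call $z\in\mathbb Z^t$ *consistent* if it satisfies the bounds and all rows closed at $t$. A *partial direction* for $z$ is a vector $w\in\mathbb Z^t$ such that

- $w$ vanishes on leader variables and $\|w\|_1\le k$; and
- $z+w$ satisfies the bounds and all follower rows closed at $t$.

The *trace* of $w$ is the pair $(v,\ell)$, where $v$ lists the activities of $w$ in the follower rows open at $t$, and $\ell=\|w\|_1$. Let $\tau(v,\ell)$ be the least follower cost of a partial direction with this trace, or $\infty$ if there is none. Let $\rho$ list the activities of $z$ in all rows open at $t$. The *state* of $z$ is $(\rho,\tau)$. We regard $\rho$ and $v$ as zero on rows that involve none of $z_1,\dots,z_t$.

We claim that the state of $z$ and a value $a$ for $z_{t+1}$ determine whether $(z,a)$ is consistent and, if so, its state. Let $m_i$ be the coefficient of $z_{t+1}$ in row $i$. Every row not closed at $t$ has new activity $\rho_i+m_ia$. This determines consistency and the new vector $\rho$.

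Next, $(w,\delta)$ is a partial direction for $(z,a)$ exactly when $w$ is a partial direction for $z$ and, writing $(v,\ell)$ for its trace,

1. $\ell+|\delta|\le k$, the value $a+\delta$ is within bounds, and $\delta=0$ if $z_{t+1}$ is a leader variable; and
2. the activity $\rho_i+v_i+m_i(a+\delta)$ satisfies every follower row $i$ that becomes closed at $t+1$.

These conditions and the new trace depend on $w$ only through $(v,\ell)$. The cost of $(w,\delta)$ is the cost of $w$ plus a term depending only on $\delta$. Each new table entry is therefore a minimum over triples $(v,\ell,\delta)$ that can be computed from $(\rho,\tau)$ and $a$. This proves the claim.

Starting from the empty assignment, generate the reachable states layer by layer, with one arc labeled $a$ for each transition. At $t=T$, consistency means $z\in\mathcal S$, and the partial directions are exactly the feasible follower moves of 1-norm at most $k$. Thus $z\in\mathcal F(k)$ if and only if its table has no negative entry. Join the final states with this property to a sink.

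The source–sink paths now correspond bijectively to the points of $\mathcal F(k)$. The unit flow polytope of an acyclic network is the convex hull of its paths. Setting $z_t$ equal to the flow-weighted sum of the labels in layer $t$ therefore maps this polytope onto $\operatorname{conv}(\mathcal F(k))$.

It remains to count. A layer has at most $(2U^3+1)^\omega$ vectors $\rho$ and at most $(k+1)(2k\Delta+1)^\omega$ traces. Each finite table entry is the cost of one of the at most $(2U+1)^k$ integer vectors of 1-norm at most $k$. The number of tables in a layer is hence at most

$$\big((2U+1)^k+1\big)^{(k+1)(2k\Delta+1)^\omega}.$$

There are at most $U+1$ layers, and each state has at most $U+1$ outgoing arcs. ∎

Optimizing over $\mathcal F(k)$ is a shortest path problem in this network.

### 3.2 Block Structure

A matrix has *dual treedepth* at most $h$ if its rows are the vertices of a rooted forest with two properties. Every path from a root to a leaf has at most $h$ vertices, and the support of every column lies on such a path. Examples are matrices with $h$ rows, and independent blocks of $h_2$ rows each that are linked by $h_1=h-h_2$ further rows. The latter include $n$-fold matrices.

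**Proposition 2.** *Such a forest yields an ordering of the columns of width at most $h$.*

*Proof.* Put zero columns first. Assign every other column to the deepest row in its support, and list these columns according to a depth-first preorder of their rows.

Row $i$ involves only columns assigned to its subtree, and these are consecutive. If row $i$ is open at $t$, then column $t$ is among them. So $i$ lies on the path from a root to the row of column $t$. ∎

**Corollary 1.** *Fix $h$ and $\Delta$. Consider the instances of (IBLP) in which $\begin{pmatrix}A^1&G^1\\A^2&G^2\end{pmatrix}$ has dual treedepth at most $h$ and the entries of $G^2$ have absolute value at most $\Delta$. With $U$ as in Theorem 1, these instances are solvable in time polynomial in $U+L$, and $\operatorname{conv}(\mathcal F)$ has a linear extended formulation of size $U^{O(1)}$.*

*Proof.* Append slack columns to $G^2$ for its inequality rows. The result has dual treedepth at most $h$. By Koutecký et al. (2018), the 1-norm of a Graver element is bounded by a function of the dual treedepth and the largest absolute entry. The last paragraph of the proof of Proposition 1, applied to the variables together with their slacks, shows that $\mathcal F(k)=\mathcal F$ for some $k=k(h,\Delta)$.

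Form the graph in which two rows of the full matrix are adjacent if they share a variable. It has treedepth at most $h$, and hence no path on $2^h$ vertices. Any depth-first search forest of this graph therefore witnesses dual treedepth less than $2^h$. Apply Proposition 2 and Theorem 1. ∎

### 3.3 From Short Directions to Block Structure

A matrix with short Graver elements may be dense, but row operations reveal a block structure. This is due to Briański et al. (2022). We include a proof of the version we need.

It uses the following lemma of Seymour (see Ding et al., 1995): *if $C$ is a largest circuit of a connected matroid $\mathcal M$, then every circuit of $\mathcal M/C$ has fewer than $|C|$ elements.*

A *standard form* of a matrix is obtained by row operations and deletion of zero rows, and has every unit vector among its columns.

**Proposition 3.** *Let $\hat G$ have $n$ columns and no circuit with more than $k\ge1$ elements. In time $n^{O(k)}\operatorname{poly}(L)$, one can find a standard form $\bar G$ and a forest witnessing that $\bar G$ has dual treedepth at most $k^2$. If $\kappa(\hat G)\le k$, every entry of $\bar G$ is a ratio of integers of absolute value at most $k$.*

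*Proof.* We use induction on $k$. Any standard form is block diagonal along the connected components of the column matroid, so we may treat the components separately. A component with one element needs at most one row, which settles the case $k=1$.

In a larger component, find a largest circuit $C$ by enumeration. Pivot on $|C|-1$ of its columns, and let $I$ be the set of pivot rows. The other rows vanish on $C$. On the remaining columns they represent $\mathcal M/C$, whose circuits have at most $k-1$ elements.

Apply the induction hypothesis to these rows, and then clear their pivot columns from the rows in $I$. This does not change the columns in $C$. Place $I$ as a path above the roots of the forest obtained by induction. The depth is at most $(k-1)+(k-1)^2\le k^2$.

Finally, each nonbasic column $j$ defines a kernel vector with entry $1$ at $j$ and entries $-\bar G_{ij}$ on the basis. Its support is a circuit, so it is proportional to a Graver element. This gives the last claim. ∎

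**Theorem 2.** *Suppose $\kappa(G)\le k$ for all $G\in\mathcal G$. Then every instance of $\mathrm{INT}(\mathcal G)$ has a certificate of size at most $(2n+1)^k$. Moreover, for some $e=2^{O(k^3)}$, the polytope $\operatorname{conv}(\mathcal F)$ has a linear extended formulation of size $\sigma^e$, and the instance can be solved in time $\sigma^e\operatorname{poly}(L)$.*

*Proof.* By Proposition 1, the directions of 1-norm at most $k$ form a certificate.

For the other claims, we first eliminate $A$. The vector $Ax$ is determined by at most $q$ of its coordinates, each an integer of absolute value at most $\sigma^2$. Enumerate their values and impose them as leader equations. This splits $\mathcal F$ into $\sigma^{O(q)}$ pieces, each with a constant follower right-hand side and at most $2q$ leader rows. Networks for the pieces can be joined in parallel, so it suffices to treat one piece.

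By Propositions 1 and 3, we can rewrite the follower's equations as $\bar Gy=\bar b$, where $\bar G$ has dual treedepth at most $k^2$. If the equations are inconsistent, we discard the piece. Multiplying by $\operatorname{lcm}(1,\dots,k)=2^{O(k)}$ makes $\bar G$ integral, with entries bounded by $\Delta=2^{O(k)}$. These operations do not change $Y(x)$, so $\mathcal F=\mathcal F(k)$ still holds.

Order the variables $y_j$ by Proposition 2, and put $x_j$ immediately before $y_j$. At most one row $y_j+u_jx_j\le u_j$ is open at any time. The width is therefore at most $k^2+2q+1$. Apply Theorem 1 with $U=\max\{2\sigma,\Delta\}$. ∎

## 4 Lower Bounds from Long Directions

A Graver element cannot be carried out in part. We use this to leave the follower a single comparison, between a default solution and one alternative assembled by the leader. If the element is long, the cost of the alternative is a sum of many independently chosen numbers.

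### 4.1 The Construction

Fix $G$ with $\kappa=\kappa(G)\ge6$, and a Graver element $g=g^+-g^-$ of 1-norm $\kappa$. Changing its sign if necessary, assume $H:=\|g^+\|_1\ge\kappa/2$.

The construction takes integers $s_{ia}$, for $i\in[H]$ and $a\in[N]$, as input. For $\alpha\in[N]^H$, put $s(\alpha)=\sum_i s_{i\alpha_i}$.

**The follower.** List $H$ columns of $G$, with column $j$ appearing $g_j^+$ times. *Group $i$* consists of $N$ binary variables $y_{ia}$ that use the $i$th listed column and have follower costs $s_{ia}$. For each $j$, add $g_j^-$ binary *default* variables that use column $j$ and have cost zero. Set $b=Gg^-=Gg^+$ and $A=0$.

Let $y^0$ be the indicator vector of the default variables, and let $y^\alpha$ be that of the variables $y_{i\alpha_i}$. Let $x^\alpha$ block exactly the group variables other than the $y_{i\alpha_i}$.

**The leader.** Put $\theta=H+1$, $r_i=\theta^H+\theta^{i-1}$ and $B=(N-1)\sum_i r_i$. The only leader constraint is

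$$\sum_{i,a}r_ix_{ia}+(B+1)\sum_{j\text{ default}}x_j\le B.\tag{BUD}$$

Default variables can never be blocked, so $y^0$ is always feasible for the follower.

Set $d^1=-d^2$, and let $c$ vanish on the default variables. With $\Lambda=2\|s\|_1+1$, define

$$c_{ia}=-\tfrac12s_{ia}-\Lambda r_i,\qquad K=-\Lambda B-\tfrac12\sum_{i,a}s_{ia}.$$

For fixed $G$, the instance has size $\sigma=\Theta(N)$.

**Proposition 4.** *The construction has the following properties.*

1. *Constraint (BUD) is tight exactly at the vectors $x^\alpha$.*
2. *$Y(x^\alpha)=\{y^0,y^\alpha\}$.*
3. *The leader's objective is $K+\frac12s(\alpha)$ at $(x^\alpha,y^0)$ and $K-\frac12s(\alpha)$ at $(x^\alpha,y^\alpha)$. The optimal value is $K+\frac12\min_\alpha|s(\alpha)|$.*

*Proof.* (1) Let a feasible $x$ leave $n_i$ variables of group $i$ unblocked. Tightness means $\sum_in_ir_i=\sum_ir_i$. The right side is less than $(H+1)\theta^H$, so $\sum_in_i\le H$. Hence $n_1,\dots,n_H$ and $\sum_i n_i$ are the base-$\theta$ digits of the left side. Comparing digits gives $n_i=1$ for all $i$. The converse is immediate.

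(2) Both $y^0$ and $y^\alpha$ are feasible. Given $y\in Y(x^\alpha)$, let $\bar y_j$ be the sum of $y$ over the copies of column $j$. Exactly $|g_j|$ of these copies are unblocked, so $\bar y-g^-\sqsubseteq g$. This vector lies in the kernel of $G$, and hence equals $0$ or $g$. The first case gives $y=y^0$ and the second gives $y=y^\alpha$.

(3) Substitution gives $cx^\alpha=K+\frac12s(\alpha)$, and hence the two stated values. The follower compares the costs $0$ and $s(\alpha)$. Any optimal response gives the leader $K+\frac12|s(\alpha)|$, which is at most $K+\frac12\|s\|_1$.

If (BUD) is not tight, its slack is at least one. For any $y$ with entries in $[0,1]$, the objective is then at least $K+\Lambda-\frac32\|s\|_1>K+\frac12\|s\|_1$. Such a point is not optimal. ∎

**Example 3.** For $G=(1\ \ M)$, the default is one item of weight $M$. The leader leaves $M$ items of weight one unblocked, and the follower takes either all of them or the default.

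### 4.2 Three Lower Bounds

We need two known results. First, ETH implies that, for some $\varepsilon>0$, Subset Sum with $t$ numbers cannot be solved in time $2^{\varepsilon t}$ times a polynomial in the input length. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT.

The second result concerns the *psd rank* of a nonnegative matrix $(M_{ij})$. This is the least $r$ such that $M_{ij}=\operatorname{tr}(P_iQ_j)$ for some positive semidefinite $r\times r$ matrices $P_i$ and $Q_j$. If a polytope has a semidefinite extended formulation of size $r$, then every matrix of slacks of valid inequalities at its vertices has psd rank at most $r$ (Gouveia et al., 2013; Fiorini et al., 2015).

**Theorem 3** (Lee et al., 2015, Theorems 1.8 and 1.12; the latter is due to Grigoriev, 2001). *Let $p\ge3$ be odd and let $f(\eta)=(\frac p2-\sum_i\eta_i)^2-\frac14$, which is nonnegative on $\{0,1\}^p$. For $\nu\ge2p$, form the matrix with entries $f(\xi_{a_1},\dots,\xi_{a_p})$, indexed by $\xi\in\{0,1\}^\nu$ and $1\le a_1<\dots<a_p\le\nu$. Its psd rank is at least $C_p(\nu/\log\nu)^{(p-1)/4}$, where $C_p>0$ depends only on $p$.*

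**Theorem 4.** *There is an absolute constant $\delta>0$ such that the following holds for every $G$ with $\kappa=\kappa(G)\ge6$ and the instances constructed from it.*

1. *Some instance has a point in $\mathcal F(\kappa-1)$ whose value is below the optimum.*
2. *There are instances of arbitrarily large size whose certificates have $\Omega_G(\sigma^{\kappa/2})$ members.*
3. *There are instances of arbitrarily large size for which every semidefinite extended formulation of $\operatorname{conv}(\mathcal F)$ has size at least $\sigma^{\delta\sqrt\kappa}$.*
4. *Under ETH, if an algorithm solves these instances in time $O((\sigma+L)^e)$ with $e\ge1$, then $e\ge\delta\kappa$.*

*Proof.* (1) and (2). Take $s_{ia}=-1$ throughout. The optimum is $K+H/2$, while each of the $N^H$ points $(x^\alpha,y^0)$ has value $K-H/2$. By Proposition 4, the only improving solution for such a point is $y^\alpha$. Its only IFD is $y^\alpha-y^0$, which has 1-norm $\kappa$. The point therefore belongs to $\mathcal F(\kappa-1)$, and no member of a certificate serves two different $\alpha$.

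(3) We encode a tuple by its pairs, as Gajarský et al. (2018) do for independent set polytopes. Let $p$ be the largest odd integer with $\binom p2\le H$. Then $p\ge3$ and $p=\Omega(\sqrt\kappa)$.

Put $N=\nu^2$ and associate one group with each pair $i<j$ in $[p]$. Index its variables by $[\nu]^2$, so that choosing a variable proposes values for $a_i$ and $a_j$. Give all remaining groups cost zero.

For every $i$ and every two groups that propose a value for $a_i$, take the difference of their proposals. Call these differences $E_1(\alpha),E_2(\alpha),\dots$. Each is a sum of terms depending on single groups, so we can choose integer costs with

$$s(\alpha)=\sum_l\nu^lE_l(\alpha).$$

We have $|E_l|<\nu$. If $l$ is the least index with $E_l(\alpha)\ne0$, then $s(\alpha)$ is not divisible by $\nu^{l+1}$. Thus $s(\alpha)=0$ exactly when all proposals agree with one tuple $(a_1,\dots,a_p)\in[\nu]^p$.

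Now take three successive faces of $\operatorname{conv}(\mathcal F)$.

- Make (BUD) tight. The remaining vertices have $x=x^\alpha$ for some $\alpha$.
- On this face, $\sum_ay_{1a}\le1$ is valid. Making it tight leaves the points $(x^\alpha,y^\alpha)$ with $s(\alpha)\le0$.
- On this second face, $d^2y\le0$ is valid. Making it tight leaves $Q=\operatorname{conv}\{(x^\alpha,y^\alpha)\mid s(\alpha)=0\}$.

A semidefinite formulation of $\operatorname{conv}(\mathcal F)$ gives one of the same size for $Q$, by adding equations.

Fix $\xi\in\{0,1\}^\nu$. Since $f$ is quadratic, $f(\xi_{a_1},\dots,\xi_{a_p})$ is a sum of functions of the pairs $(a_i,a_j)$. On the vertices of $Q$, it therefore agrees with a linear function of $y$. This function is nonnegative at every vertex, so it defines a valid inequality for $Q$.

The slacks of these inequalities contain the matrix of Theorem 3. Since $\sigma=\Theta_G(\nu^2)$, the formulation has size at least $\sigma^{(p-1)/9}$ for all large $\nu$.

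(4) We use the standard splitting reduction to a sum problem on $H$ lists (compare Pătraşcu and Williams, 2010). Divide a Subset Sum instance with $t$ numbers into $H$ parts of $\lceil t/H\rceil$ numbers each, padding with zeros. Let the costs in group $i$ be the $N=2^{\lceil t/H\rceil}$ subset sums of part $i$. Subtract the target from every cost in group 1.

By Proposition 4, the answer is yes exactly when the optimal value is $K$. The assumed algorithm decides this in time $2^{et/H}$ times a polynomial. Hence $e\ge\varepsilon H\ge\varepsilon\kappa/2$. ∎

### 4.3 The Dichotomy

We can now state the main result.

**Theorem 5.** *Fix $q\ge1$ and let $\mathcal G$ be any class of integer matrices. The following statements about $\mathrm{INT}(\mathcal G)$ are equivalent.*

- *(a) There is a $k$ such that $\mathcal F(k)=\mathcal F$ for every instance.*
- *(b) The values $\kappa(G)$, for $G\in\mathcal G$, are bounded.*
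- *(c) The polytopes $\operatorname{conv}(\mathcal F)$ have linear extended formulations of size $\sigma^{O(1)}$.*
- *(d) They have semidefinite extended formulations of size $\sigma^{O(1)}$.*
- *(e) The instances have certificates of size $\sigma^{O(1)}$.*

*These statements imply the next one and, under ETH, are equivalent to it.*

- *(f) $\mathrm{INT}(\mathcal G)$ is solvable in time polynomial in $\sigma+L$.*

*When (b) fails, all the resulting failures occur already among binary zero-sum instances with $A=0$ and a single leader constraint, which involves only $x$.*

*Proof.* By Proposition 1 and Theorem 2, (b) implies (a), (c), (e) and (f). Also, (c) implies (d).

Suppose (b) fails. Given any proposed level or polynomial degree, choose one $G\in\mathcal G$ with $\kappa(G)$ sufficiently large. Parts 1, 2 and 3 of Theorem 4 refute (a), (e) and (d), respectively, and hence also (c). Under ETH, part 4 refutes (f). ∎

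**Example 4.** Let the follower solve an integer minimum cost flow problem on networks from a given class, with parallel copies of arcs allowed. Under ETH, the bilevel problem is polynomial exactly when the undirected cycles in the class have bounded length. In particular, total unimodularity and bounded treewidth together are not enough. Similarly, the class of rows $(1\ \ M)$ is intractable, although every instance has at most two item weights.

## 5 Followers with a Linear Programming Dual

The exponent in Theorem 2 is exponential in a power of $k$. When the follower has a linear programming dual, we can replace the table of partial directions by dual multipliers and obtain a polynomial exponent.

The same construction handles continuous followers. Let $\mathrm{LP}(\mathcal G)$ be defined as $\mathrm{INT}(\mathcal G)$, but with $y$ continuous, $d^1=-d^2$ and $G^1=0$. We also require the follower's problem to be feasible for every $x$ that satisfies the leader's constraints.

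**Theorem 6.**

1. *If every $G\in\mathcal G$ is totally unimodular and has $\kappa(G)\le k$, then Theorem 2 holds with $e=O(k^3)$.*
2. *If every circuit of every $G\in\mathcal G$ has at most $k\ge1$ elements, then $\mathrm{LP}(\mathcal G)$ is solvable in time $\sigma^{O(k^3)}\operatorname{poly}(L)$. If the circuit sizes are unbounded, then under ETH it is not solvable in polynomial time.*

*Proof.* For both upper bounds, eliminate $A$ and pass to $\bar Gy=\bar b$ as in Theorem 2, without scaling. Order the columns so that at most $k^2$ rows of $\bar G$ are open at a time. When the follower's linear program is feasible, its value is

$$\phi(x)=\max_\pi\Big\{\pi\bar b+\sum_ju_j(1-x_j)\min\{0,\ d^2_j-\pi\bar G_j\}\Big\}.\tag{D}$$

The maximand is affine on each cell of the arrangement of hyperplanes $\pi\bar G_j=d^2_j$, taken over the nonzero columns. These cells are pointed, because $\bar G$ has full row rank. Some maximizer therefore satisfies $\pi\bar G_j=d_j^2$ for all $j$ in a column basis.

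The unit vector $e_i$ is a column of $\bar G$. Its expansion $e_i=\sum_j\lambda_j\bar G_j$ in this basis thus has at most $k$ nonzero terms, and $\pi_i=\sum_j\lambda_jd_j^2$. By enumerating independent sets of at most $k$ columns, we obtain a set $\Pi_i$ of at most $(n+1)^k$ candidates for $\pi_i$. This set does not depend on $x$.

(1) The standard form $\bar G$ is totally unimodular. If $\bar b$ is not integral, the piece is empty. Otherwise, $y\in Y(x)$ is optimal exactly when some $\pi\in\prod_i\Pi_i$ satisfies, for all $j$,

$$y_j>0\ \Rightarrow\ d_j^2\le\pi\bar G_j,\qquad y_j<u_j(1-x_j)\ \Rightarrow\ d_j^2\ge\pi\bar G_j.\tag{CS}$$

Build a layered network whose states record the multipliers and activities of the open rows of $\bar G$, together with the activities of the leader's rows. An arc in layer $j$ chooses $(x_j,y_j)$ within the bounds, and chooses the multipliers of the rows that first appear in column $j$. It is present if (CS) holds for $j$ and all rows that become closed are satisfied.

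This network has $\sigma^{O(k^3)}$ arcs, and its source–sink paths project onto $\mathcal F$. The claims follow as before.

(2) The leader minimizes $cx-\phi(x)$. By (D), this is a joint minimization over $x$ and $\pi\in\prod_i\Pi_i$. Use the same network without $y$, without the activities and feasibility checks of the rows of $\bar G$, and without (CS). Charge $-\pi_i\bar b_i$ when $\pi_i$ is chosen. In layer $j$, also charge

$$c_jx_j+u_j(1-x_j)\max\{0,\ \pi\bar G_j-d_j^2\}.$$

A shortest path gives the optimum.

For the converse, let $g$ be the primitive kernel vector of a large circuit of some $G\in\mathcal G$. Let $\tilde G$ have the columns $|g_j|G_j$, for $j$ in this circuit. Its kernel is spanned by the sign vector of $g$, so $\kappa(\tilde G)$ equals the size of the circuit.

Apply the construction of Section 4.1 to $\tilde G$, with continuous follower variables. At $x^\alpha$, exactly one copy of each column is unblocked. The follower's feasible set is therefore the segment from $y^0$ to $y^\alpha$. The optimal value in Proposition 4 is unchanged, so the reduction in Theorem 4(4) applies. Scaling each variable by its $|g_j|$ turns these instances into instances of $\mathrm{LP}(\mathcal G)$. ∎

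Under ETH, the best exponent of the running time for a totally unimodular $G$ therefore lies between $\Omega(\kappa(G))$ and $O(\kappa(G)^3)$.

## 6 Conclusions

In the model of Definition 1, the level at which the $k$-opt hierarchy becomes exact determines whether a class of followers admits compact formulations and short certificates. Under ETH, it also determines whether the class admits a polynomial algorithm. In that case, whenever any method is polynomial on the class, so is one that examines only improving directions of bounded length.

The result is a worst-case classification, and our algorithm is not intended for direct use. Several questions remain open. We do not know whether the exponent is polynomial in $\kappa(G)$ for all matrices. Our lower bounds on running time and formulation size use large objective coefficients, and the former also uses $c\ne0$. Small costs, or interdiction with $c=0$, may therefore have a different boundary. Followers with both integer and continuous variables also remain to be classified.
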